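# Conformal Warning Systems with Near-Minimal False Alarms using Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal warning system learns from human-flagged failures and guarantees its miss rate, but it may interrupt almost every safe trajectory. We show that this can happen even with the exact likelihood ratio between unsafe and safe states. We then construct a warning system that selects among the observed failures by a minimum cut. For independent rollouts of a fixed policy, it keeps the finite-sample miss guarantee without held-out data, and we bound its false alarm rate in three ways.

First, if the failures lie in $K$ small sets, it competes with every region enlarged by a small margin. The sample sizes are linear in $K$, do not depend on the trajectory length, and are optimal up to constants and an additive logarithm. Second, if the safe trajectories follow a finite Markov chain that visits each failure state with probability at least $q$, it competes with every region using $O(1/q)$ failures at fixed accuracy, however many states there are. Third, with a totally bounded metric, it converges to the least possible false alarm rate for every distribution. Applied to histories, it is asymptotically optimal among all causal monitors.

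## I. Introduction

Feldman, Vincent, Adang, Low and Schwager [1] learn robot safety from a person who stops each rollout that becomes unsafe. They surround the flagged states with a nearest neighbor region and calibrate it on the same states. An alert is raised when the robot enters the region, and at most an $\epsilon$ fraction of future failures is missed.

A system that always alerts has the same guarantee. What makes a warning system useful is a low false alarm rate, which [1] studies by experiment. Its score is motivated as an approximation to the likelihood ratio between unsafe and safe states.

That ratio is the wrong target. A safe trajectory is lost at its first alert, and its later states can then be flagged at no further cost. The cost of a region therefore depends on which states occur *together*, and pooling the safe states discards this information.

We keep the safe trajectories whole. Each observed failure receives a price, which is its share of the safe trajectories that must be interrupted to catch it. The warning region is built from the cheapest failures. Our contributions, all for independent rollouts of a fixed policy, are as follows.

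- **Pooling can be arbitrarily bad.** The systems of [1] can have false alarm rate tending to $1$ when $1/T$ is attainable on trajectories of $T+1$ steps (Theorem IV.1).
- **Prices can be calibrated on the training data.** The miss guarantee holds for every distribution, and the region has a closed form (Theorem V.1).
- **Long trajectories cost no extra data.** When failures lie in $K$ sets of small diameter, we determine the sample sizes needed to compete with all regions enlarged by a comparable margin. The bounds match up to constants and an additive logarithm (Theorems V.2 and V.5).
- **Under Markov dynamics, long trajectories can replace failures.** On a finite state space, the number of failure locations can be replaced by the inverse of their least hitting probability (Theorem V.3). For a random walk of mean length $n^2$ on the $n\times n$ torus, $O(\log n)$ failures suffice at fixed accuracy to compete with all $2^{n^2}$ regions, for every failure distribution.
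- **The limit is optimal.** With a totally bounded metric, the false alarm rate converges to the optimum, with no assumption on the dynamics (Theorem VI.1 and Corollary VI.2).

## II. Literature Review

### A. Calibrated Warning Systems

Luo et al. [2] calibrate the miss rate of a given safety score, and observe that the score limits the attainable false alarm rate. Sinha et al. [3] couple such a monitor to a fallback controller. The learned score of [1] has since been applied to flight testing [4]. Farid et al. [5] bound both error rates of a trained failure predictor, and recent monitors calibrate false alarms over whole episodes [6], [7]. These results certify a chosen predictor. We bound the gap between the learned system and the best one.

### B. Optimal Sets and Tests

Optimal conformal sets [8] and Neyman–Pearson classifiers [9] are well understood when the size of a set is a measure. The probability that a trajectory hits a set is instead a submodular capacity. Huber and Strassen [10] proved the Neyman–Pearson lemma for known capacities, and our prices are an empirical counterpart of their generalized likelihood ratio.

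The same structure occurs in adversarially robust classification [11]. There, pruning a conflict graph gives consistent nonparametric classifiers [12], [13], and VC classes are learnable regardless of the size of the perturbation sets [14]. Bach [15] studies set prediction with submodular sizes. Gollapudi et al. [16] use parametric cuts to obtain nested conformal subgraphs. To our knowledge, calibration of cut prices without held-out data, the false alarm bounds below, and the Markov sample size are new.

### C. Tools

The prices are Fujishige's lexicographically optimal base [17], and their monotonicity is an instance of Topkis's theory [18]. Our calibration combines the leave-one-out comparison of [1] with the threshold argument of conformal risk control [19]. To choose a radius we use farthest-first traversal [20] and the support-point argument of [21]. The Markov analysis uses first-entrance and last-exit decompositions. See [22] for related capacity estimates.

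## III. Overview of Minimum Cut Prices

Let $I$ be a finite set, and let each $i\in I$ have a conflict set $\Gamma_i\subseteq\{1,\dots,M\}$. Write $\Gamma(S)=\bigcup_{i\in S}\Gamma_i$. For $\lambda\ge0$, let $S_\lambda$ be the largest subset of $I$ that minimizes

$$
g_\lambda(S)=|\Gamma(S)|-\lambda|S|. \tag{1}
$$

This set exists and grows with $\lambda$ (Lemma A.1). The *price* of $i$ is
$$p_i=\min\{\lambda\ge 0:i\in S_\lambda\}.$$

Problem (1) is a minimum cut. Join a source to each $i$ with capacity $\lambda$, each $i$ to each $j\in\Gamma_i$ with infinite capacity, and each $j$ to a sink with capacity $1$. One parametric maximum flow computes all prices in polynomial time [23].

## IV. Problem Setting

The monitor observes states, or features of states, in a Polish space $\mathcal X$ with a compatible metric $d$. Let $B(x,r)$ denote a closed ball. There are two independent samples:

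- error states $D=(x_1,\dots,x_N)$, drawn IID from a law $F$;
- safe trajectories $\tau_1,\dots,\tau_M$, drawn IID from a law $G$.

This is the protocol of [1], conditional on which rollouts were flagged. We identify a trajectory with the set of states it visits and assume that this set is compact. Finite trajectories of unbounded length are allowed, as are continuous paths on compact time intervals.

As in [1], the *miss rate* of a Borel region $C$ is $F(\mathcal X\setminus C)$. Its *false alarm rate* is

$$
\Phi(C)=\Pr_{\tau\sim G}[\tau\cap C\ne\emptyset].
$$

The event is universally measurable. For $\rho>0$ let $C^\rho=\{x:\operatorname{dist}(x,C)\le\rho\}$, and let $C^0=C$. Our benchmark is

$$
\Phi^*_\rho(\epsilon)=\inf\Big\{\sum_l\pi_l\Phi(C_l^\rho):\ \sum_l\pi_lF(\mathcal X\setminus C_l)\le\epsilon\Big\}, \tag{2}
$$

where the infimum is over all finite mixtures $(\pi_l,C_l)$ of Borel regions. We write $\Phi^*=\Phi_0^*$, and set $\Phi^*_\rho=1$ at negative arguments.

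On $[0,\infty)$ the function $\Phi^*_\rho$ is convex and nonincreasing, so it is continuous on $(0,\infty)$. By Jensen's inequality, no randomized region with expected miss rate at most $\epsilon$ has expected false alarm rate below $\Phi^*(\epsilon)$.

If flags are a deterministic function of the observed state, then $\Phi^*=0$. The optimum can be positive with latent features, subjective labels, or labels placed several steps before failure. All three are considered in [1].

For trajectories of fixed length, the *pooled law* is the law of a safe state at a uniformly random time.

**Theorem IV.1 (Cost of Pooling).** *Let $0<\epsilon<1/2$ and $T\ge2$. There are two problems on four points of the real line, with safe trajectories of $T+1$ steps, the same $F$ and the same pooled law, such that:*

1. *$\Phi^*(\epsilon)\le1/T$ in both problems.*
2. *Every randomized region with expected miss rate at most $\epsilon$ has expected false alarm rate at least $1/2$ in one of them.*
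3. *In both problems, the unsafe-only and unsafe-safe systems of [1] have false alarm rate tending to $1$ in probability as $N,M\to\infty$.*

Part 2 applies to any rule determined by $F$ and the pooled law, including the exact likelihood ratio test. The proofs for Sections IV and V are in the Appendix.

## V. Minimum Cut Conformal Prediction

### A. Main Results

Fix $\epsilon\in(0,1)$. The construction has two ingredients, both assumed measurable.

- A *conflict map* assigns a set $\Gamma(x)$ of safe trajectories to each state $x$. We put $\Gamma_i=\Gamma(x_i)$.
- A *hull* $H$ maps finite sets of states to regions, with $H(S)\subseteq H(S')$ whenever $S\subseteq S'$.

We apply $H$ to sets of indices through the corresponding error states. The basic example keeps the geometry of [1].

**Ball rule.** For a radius $r$, let
$$
\Gamma(x)=\{j:\tau_j\cap B(x,2r)\ne\emptyset\},\qquad H(S)=\bigcup_{i\in S}B(x_i,r).
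$$

The radius can be fixed in advance or chosen from $D$ as follows. Give the error states independent uniform tags and pick the one with the smallest tag. Then pick $K$ more, each time taking an unpicked point farthest from those already picked, with ties broken by tags. The *farthest-first radius* is twice the distance from the last pick to the previous $K$ picks.

For any conflict map and hull, define the score and its leave-one-out values by

$$
s(D;x)=\min\{\lambda\ge0:x\in H(S_\lambda)\},\qquad a_i=s(D_{-i};x_i).
$$

Here $D_{-i}$ omits the $i$th observation and $\min\emptyset=\infty$. Under the ball rule, the score of $x$ is the lowest price of an error state within distance $r$.

Many prices can be tied, so we randomize the threshold slightly. Fix $h\ge0$, let $U$ be an independent uniform variable on $[0,1]$, and put $\psi_t(a)=\Pr_U[a>te^{hU}]$. Given a budget $R\ge0$, define

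$$
\hat t=\min\Big\{t\in[0,\infty]:\sum_{i=1}^N\psi_t(a_i)\le R\Big\},\qquad
\Lambda=\hat t e^{hU},\qquad
C(\epsilon)=\{x:s(D;x)\le\Lambda\}. \tag{3}
$$

The minimum exists because $\psi_t$ is nonincreasing and right-continuous in $t$, and $\psi_\infty=0$. The region is $H(S_\Lambda)$ if $\hat t<\infty$, and $\mathcal X$ otherwise. It takes $N+1$ parametric flows offline and no refitting at runtime.

**Theorem V.1 (Closed-Form Calibration).** *Suppose $R\ge0$ and one of the following holds.*

*(a) The conflict map and hull are chosen without using $D$, and $R=\epsilon(N+1)-1$.*

*(b) The ball rule is used with the farthest-first radius, and $R=\epsilon(N+1)-K-2$.*

*Then for every $F$, every set of safe trajectories and every $h\ge0$, a new error state satisfies*
$$\Pr[x_{N+1}\notin C(\epsilon)]\le\epsilon.$$

The probability is over $D$, the new state and the algorithm's randomness. From now on we use these budgets, and we take $C(\epsilon)=\mathcal X$ if the budget is negative. Write
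$$\mathrm{FA}=\mathbb E_U\,\Phi(C(\epsilon))$$
for the false alarm rate of the fitted system.

**Theorem V.2 (Horizon-Free False Alarm Bound).** *Let $\rho>0$, and suppose $F$ is concentrated on a union of $K$ sets of diameter at most $\rho/4$. Use the ball rule with the farthest-first radius or with $r=\rho/2$. Let $0<h\le1/8$, $0<\delta<1$ and $L=\ln(6/\delta)$. For every $G$, with probability at least $1-\delta$,*

$$
\mathrm{FA}\le e^{3h}\,\Phi^*_\rho\Big(e^{-h}\epsilon-\frac{4K+L}{hN}\Big)+\frac{3(K+L)}{hM}.
$$

Only the failures have to be covered by small sets. The safe trajectories may be arbitrarily long and may range over an infinite-dimensional space. The farthest-first version does not need to know $\rho$.

### B. Markov Extension

The ball rule generalizes only to states near an observed failure. The dynamics offer another way to generalize. If nearly all safe trajectories through a state have already been given up, then flagging that state costs little.

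Let $\mathcal X$ be finite and fix $q\in(0,1]$.

**Shadow rule.** Let $\Gamma(x)=\{j:x\in\tau_j\}$ and
$$
H(S)=\Big\{x:\ |\Gamma(x)|\ge\frac{qM}{2},\quad |\Gamma(x)\setminus\Gamma(S)|\le\frac{h^2qM}{20}\Big\}.
$$

This rule uses no metric. It may add very many states, and their small costs could add up to a large one. Lemma A.4 shows that this cannot happen under Markov dynamics.

We call $G$ *Markov* if $\tau$ is the set of states visited by a time-homogeneous Markov chain on $\mathcal X$ that terminates almost surely. The initial law and the transition and termination probabilities are arbitrary and unknown. Conditioning a chain on safe termination preserves this property. It therefore holds in the model of [1] when the full state is finite and observed, with any time-out clock included in the state.

**Theorem V.3 (Few Failures under Markov Dynamics).** *Let $\mathcal X$ be finite, let $G$ be Markov, and let $F$ be arbitrary. Put $\xi=F\{x:\Phi(\{x\})<q\}$. Let $0<h\le1/8$, $0<\delta<1$ and $L=\ln(6/\delta)$, and suppose*
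$$M\ge\frac{20(L+\ln|\mathcal X|)}{h^3q}.$$
*With probability at least $1-\delta$, the shadow rule satisfies*

$$
\mathrm{FA}\le e^{8h}\,\Phi^*\Big(e^{-h}\epsilon-\xi-\frac{41}{h^3qN}-\frac{2L}{hN}\Big)+\frac{3L}{hM}.
$$

The benchmark has no margin, and the number of failures needed does not involve $|\mathcal X|$.

For example, consider simple random walk on the $n\times n$ torus, started uniformly and terminated with probability $n^{-2}$ after each visit. Each state receives one visit in expectation. A walk started at that state visits it $O(\log n)$ times in expectation, since the return probability at time $t\ge1$ is $O(1/t+1/n^2)$. The hitting probability is the ratio of these two expectations, so we may take $q$ of order $1/\log n$ and $\xi=0$. At fixed accuracy and confidence, $O(\log n)$ failures and $O(\log^2n)$ safe trajectories then suffice for every $F$.

### C. Sample Complexity

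For $\eta,\alpha\in(0,1)$, call a procedure *$(\eta,\alpha)$-optimal with margin $\rho$* if its region $C$ satisfies

$$
\mathbb E\,F(\mathcal X\setminus C)\le\epsilon,\qquad
\mathbb E\,\Phi(C)\le(1+\eta)\,\Phi^*_\rho((1-\eta)\epsilon)+\eta\alpha. \tag{4}
$$

Here $\eta$ is a relative accuracy and $\alpha$ is the scale of false alarm rates of interest.

**Corollary V.4 (Sufficient Sample Sizes).** *Let $\ell=\ln(12/(\eta\alpha))$. There is a universal constant $c$ such that the following hold.*

*(a) Under the covering assumption of Theorem V.2, the ball rule with $h=\eta/8$ is $(\eta,\alpha)$-optimal with margin $\rho$ if*
$$N\ge c\,\frac{K+\ell}{\eta^2\epsilon},\qquad M\ge c\,\frac{K+\ell}{\eta^2\alpha}.$$

*(b) For finite $\mathcal X$, Markov $G$ and $\xi=0$, the shadow rule with $h=\eta/16$ is $(\eta,\alpha)$-optimal with margin $0$ if*
$$N\ge\frac{c}{\eta^2\epsilon}\Big(\frac1{\eta^2q}+\ell\Big),\qquad M\ge c\,\frac{\ell+\ln|\mathcal X|}{\eta^3q}+\frac{c\,\ell}{\eta^2\alpha}.$$

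*Proof.* Apply Theorems V.1–V.3 with $\delta=\eta\alpha/2$, so that $L=\ell$. For large $c$, the argument of the benchmark is at least $(1-\eta)\epsilon$, its coefficient is at most $1+\eta$, and the additive term is at most $\eta\alpha/2$. On the exceptional event use $\mathrm{FA}\le1$. ∎

**Theorem V.5 (Necessary Sample Sizes).** *Let $K\ge2$ be even, $\epsilon,\alpha\le1/4$ and $\eta\le1/60$. Let $\mathcal X$ have $K+2$ points at mutual distance $1$, and let $0\le\rho<1$. Suppose a procedure satisfies (4) whenever safe trajectories consist of one state and every state in the support of $F$ has hitting probability at least $\alpha/K$. Then*

$$
N\ge\frac{K}{16200\,\eta^2\epsilon},\qquad M\ge\frac{K}{16200\,\eta^2\alpha}.
$$

*The bound on $N$ also holds if (4) is instead required for all $F$ and all $G$, Markov or not, under which every state has hitting probability at least $\eta\alpha$.*

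Corollary V.4(a) is therefore optimal up to constants in all four parameters when $K\ge\ell$. One-state trajectories are Markov, so at fixed $\eta$ and $\alpha$ the order $1/(q\epsilon)$ in part (b) is also optimal. The last statement shows that the Markov assumption cannot be dropped from part (b).

## VI. Warning System

At runtime the robot alerts upon entering $C(\epsilon)$. An unsafe trajectory with no alert must have its error state outside this region. As in [1], Theorem V.1 thus bounds the probability of no alert, given failure, by $\epsilon$. We now show that the false alarm rate is asymptotically the least possible.

We use a totally bounded metric. This covers every compact Euclidean state space. It also places no restriction on the topology, since every Polish space embeds in the Hilbert cube and so has a compatible totally bounded metric.

**Theorem VI.1 (Universal Optimality).** *Let $d$ be totally bounded and $n=\min(N,M)$. Use the ball rule with the farthest-first radius, $K=\lceil\sqrt n\rceil$ and $h=\min(1/8,n^{-1/4})$. For every $F$, $G$ and $\epsilon\in(0,1)$, the expected miss rate is at most $\epsilon$ at all sample sizes, and*
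$$\mathbb E\,|\mathrm{FA}-\Phi^*(\epsilon)|\to0\qquad\text{as } n\to\infty.$$

*Proof.* The miss guarantee is Theorem V.1. Fix $\rho>0$. For large $n$, the space is covered by $K$ sets of diameter at most $\rho/4$. Also $h\to0$ and $K/(hn)\to0$. Theorem V.2 and the continuity of $\Phi^*_\rho$ give $\mathbb E(\mathrm{FA}-\Phi^*_\rho(\epsilon))_+\to0$.

Next we show that $\Phi^*_\rho(\epsilon)\downarrow\Phi^*(\epsilon)$ as $\rho\downarrow0$. Given $\gamma>0$, continuity provides a mixture with miss rate strictly below $\epsilon$ and false alarm rate at most $\Phi^*(\epsilon)+\gamma$. By inner regularity of $F$, we may replace its regions by closed subsets and keep the miss rate below $\epsilon$. A compact set that avoids a closed set $C$ also avoids $C^\rho$ for small $\rho$. Hence $\Phi(C^\rho)\downarrow\Phi(C)$ for each of these regions, which proves the claim.

It follows that $\mathbb E(\mathrm{FA}-\Phi^*(\epsilon))_+\to0$. The miss guarantee also gives $\mathbb E\,\mathrm{FA}\ge\Phi^*(\epsilon)$, and the two facts imply the result. ∎

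A general monitor can use the whole past and receives credit for early alerts. For finite discrete-time trajectories, let $\mathcal H=\bigsqcup_{t\ge1}\mathcal X^t$ be the Polish space of histories. A *causal monitor* is a possibly random Borel set $W\subseteq\mathcal H$. It alerts when the current history lies in $W$, and it misses a failure if it has not alerted by the flagged time.

To run our method on $\mathcal H$, represent each failure by its history up to the flag and each safe trajectory by its set of prefixes.

**Corollary VI.2 (Optimality among Causal Monitors).** *Give $\mathcal H$ a compatible totally bounded metric and apply Theorem VI.1. The resulting monitor misses a failure with probability at most $\epsilon$. Its false alarm rate converges in mean to the infimum over all causal monitors with that property.*

*Proof.* A region in $\mathcal H$ is a causal monitor whose miss probability is at most its miss rate as a region. Conversely, given $W$, let $C$ be the set of histories that have a prefix in $W$. Then $\Phi(C)=\Phi(W)$, and $F(\mathcal H\setminus C)$ is exactly the miss probability of $W$. The two infima coincide. ∎

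## VII. Conclusion

Pricing failures against whole safe trajectories gives a warning system that retains the miss guarantee of [1] and approaches the optimal false alarm rate. When failures lie in a few small sets, trajectory length adds nothing to the sample sizes. Under finite Markov dynamics, the safe trajectories also show how to generalize, and far fewer failures than failure locations can suffice.

## VIII. Limitations

The results are theoretical, and the constants are too large to predict false alarm rates from a few dozen failures. The covering number $K$ can be exponential in the dimension of the failure set, so convergence on histories can be slow. Theorem V.3 needs a finite Markov state and a choice of $q$, and its powers of $\eta$ do not match the lower bound. The miss guarantee is an average over training data, as in [1]. All guarantees concern the original policy up to its first alert, and do not cover a policy that steers around the region.

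## Appendix: Proofs

We use the following Chernoff bounds. Let $W$ be a sum of independent $[0,1]$-valued variables with $\mathbb EW=\mu$. For $h,y>0$, each of

$$
W\le e^h\mu+y/h,\qquad \mu\le e^h(W+y/h) \tag{5}
$$

fails with probability at most $e^{-y}$. This follows from $\mathbb Ee^{\pm hW}\le\exp(\mu(e^{\pm h}-1))$, together with $e^h-1\le he^h$ and $1-e^{-h}\ge he^{-h}$.

For $h>0$ and $0<t<\infty$, we also have
$$\psi_t(a)=\min\{1,\max\{0,h^{-1}\ln(a/t)\}\}.$$
This is continuous in $t$, nondecreasing in $a$, and $1/h$-Lipschitz in $\ln a$.

**Lemma A.1 (Prices).** *The largest minimizer $S_\lambda$ exists and grows with both $\lambda$ and $I$. Moreover, $S_\lambda=\{i:p_i\le\lambda\}$, $\Gamma(S_0)=\emptyset$ and $\sum_ip_i\le M$.*

*Proof.* Let $A$ minimize $g_\mu$ over subsets of $I$, and let $A'$ be any set of indices. Since $\Gamma(A\cap A')\subseteq\Gamma(A)\cap\Gamma(A')$,

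$$
|\Gamma(A)\setminus\Gamma(A')|\le|\Gamma(A)|-|\Gamma(A\cap A')|\le\mu|A\setminus A'|. \tag{6}
$$

Suppose $A'$ minimizes $g_\lambda$ over subsets of $I'\supseteq I$, with $\lambda\ge\mu$. By (6), $A\cup A'$ does too. This proves existence and monotonicity.

As $\lambda\downarrow\mu$, the set $S_\lambda$ is eventually constant. By continuity it minimizes $g_\mu$, so it equals $S_\mu$. Also $S_M=I$. Thus the prices are well defined and $S_\lambda=\{i:p_i\le\lambda\}$. Comparison with the empty set gives $\Gamma(S_0)=\emptyset$.

For a price $\mu>0$, the set $A=\{i:p_i<\mu\}$ minimizes $g_\lambda$ for $\lambda$ just below $\mu$, and hence at $\mu$. So $|\Gamma(S_\mu)|-|\Gamma(A)|=\mu|S_\mu\setminus A|$. Summing over the distinct prices gives $\sum_ip_i=|\Gamma(I)|\le M$. ∎

Write $S_\lambda^{-i}$ for the largest minimizer over subsets of $I\setminus\{i\}$.

**Lemma A.2 (Deleting One Failure).** *If $p_i=\mu<\lambda$, then*
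$$
|S_\mu\setminus S_\lambda^{-i}|\le\frac{\lambda}{\lambda-\mu},\qquad
|\Gamma(S_\mu)\setminus\Gamma(S_\lambda^{-i})|\le\frac{\mu\lambda}{\lambda-\mu}.
$$

*Proof.* Call the two left sides $m$ and $w$. Inequality (6) gives $w\le\mu m$. Comparing $S_\lambda^{-i}$ with $(S_\mu\cup S_\lambda^{-i})\setminus\{i\}$ gives $\lambda(m-1)\le w$. Together these yield both bounds. ∎

**Lemma A.3 (Empirical Optimality).** *Let $h>0$, and suppose*
$$
\sum_i\psi_t(a_i)\le\sum_i\psi_t(p_i)+\Delta\qquad\text{for all }0<t<\infty. \tag{7}
$$
*Let $(\pi_l,S^l)$ be a mixture of index sets with $\sum_l\pi_l(N-|S^l|)\le R-\Delta$. Then $\hat t<\infty$ and*
$$\mathbb E_U|\Gamma(S_\Lambda)|\le e^h\sum_l\pi_l|\Gamma(S^l)|.$$

*Proof.* We have $\Delta\le R$, so (7) at $t=M+1$ shows that $\hat t<\infty$. If $\hat t=0$, the left side of the conclusion is zero.

Otherwise, continuity gives $\sum_i\psi_{\hat t}(a_i)=R$. Hence
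$$
\mathbb E_U|S_\Lambda|=N-\sum_i\psi_{\hat t}(p_i)\le N-R+\Delta\le\sum_l\pi_l|S^l|.
$$
Put $A=S_{\hat t}$, so that $A\subseteq S_\Lambda$. Optimality of $S_\Lambda$ and the bound $\Lambda\le e^h\hat t$ give
$$
|\Gamma(S_\Lambda)|\le|\Gamma(A)|+\Lambda(|S_\Lambda|-|A|)\le e^h\big[|\Gamma(A)|+\hat t(|S_\Lambda|-|A|)\big].
$$
Optimality of $A$ gives $|\Gamma(A)|+\hat t(|S^l|-|A|)\le|\Gamma(S^l)|$ for each $l$. Average over $U$ and $l$ and combine the three inequalities. ∎

**Lemma A.4 (Sparse Subsets with Almost the Same Hitting Probability).** *Let $G$ be Markov and $0<h<1$. Let $Z$ be nonempty, with $\Phi(\{x\})\ge q>0$ for every $x\in Z$. Then some $Z'\subseteq Z$ satisfies*
$$|Z'|\le\frac{5\,\Phi(Z)}{qh},\qquad\Phi(Z')\ge(1-h)\Phi(Z).$$

*Proof.* Fix $A\subseteq Z$ and define $\theta\ge0$ by
$$\theta^2=\max_{x\in Z}\Pr[\tau\cap A=\emptyset\mid x\in\tau].$$
We first show that

$$
\Phi(Z)-\Phi(A)\le2\theta\,\Phi(Z). \tag{8}
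$$

For $x\in Z\setminus A$, let $u(x)$ be the probability of reaching $x$ without first visiting $A$, divided by $\Phi(\{x\})$. Let $v(x)$ be the probability that the chain started at $x$ never visits $A$. The strong Markov property at the first visit to $x$ gives $u(x)v(x)\le\theta^2$. We can therefore split $Z\setminus A$ into a set $Z_1$ on which $v\le\theta$ and a set $Z_2$ on which $u\le\theta$.

Stopping at the first entrance to $Z_1$ gives
$$\Pr[\tau\text{ meets }Z_1\text{ and avoids }A]\le\theta\,\Phi(Z_1).$$

For $x\in Z_2$, let $V(x)$ be the expected number of visits to $x$, and let $V_A(x)$ count only visits made before any visit to $A$. Let $V(x,x)$ be the expected number of visits when the chain starts at $x$. These are finite, because $x$ is reachable and the chain terminates almost surely. Stopping at the first visit to $x$ gives
$$V_A(x)\le u(x)\Phi(\{x\})V(x,x)=u(x)V(x)\le\theta V(x).$$
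Let $w(x)$ be the probability that the chain started at $x$ makes no later visit to $Z_2$. Decomposing according to the last visit to $Z_2$,
$$
\Pr[\tau\text{ meets }Z_2\text{ and avoids }A]\le\sum_{x\in Z_2}V_A(x)w(x)\le\theta\sum_{x\in Z_2}V(x)w(x)=\theta\,\Phi(Z_2).
$$
Adding the two bounds proves (8).

Now start from $A_0=\emptyset$ and repeatedly add a state that attains the maximum defining $\theta$. Put $\delta_k=1-\Phi(A_k)/\Phi(Z)$. By (8), the next step increases $\Phi$ by at least $q\theta^2\ge q\delta_k^2/4$. With $\kappa=q/(4\Phi(Z))$, this says
$$\delta_{k+1}\le\delta_k-\kappa\delta_k^2.$$
As long as $\delta_{k+1}>0$, it follows that $1/\delta_{k+1}\ge1/\delta_k+\kappa$. So $\delta_k\le1/(\kappa k)$.

Take $Z'=A_k$ with $k=\lceil4\Phi(Z)/(qh)\rceil$. Since $\Phi(Z)\ge q$, we have $k\le5\Phi(Z)/(qh)$. ∎

### A. Proof of Theorem IV.1

Use states $a,b_1,b_2,o$, with $F(a)=1-2\epsilon$ and $F(b_1)=F(b_2)=\epsilon$. In the first problem, a safe trajectory starts at $b_1$. It then spends $T$ steps at $b_2$ with probability $1/T$, and otherwise spends them at $o$. The second problem exchanges $b_1$ and $b_2$. Each of these two states has one expected visit, so the pooled laws agree.

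In the first problem, $\{a,b_2\}$ has miss rate $\epsilon$ and false alarm rate $1/T$. The second problem is symmetric. This proves part 1.

A randomized region with expected miss rate at most $\epsilon$ contains $b_1$ and $b_2$ with probabilities that sum to at least $1$. It thus contains one of them with probability at least $1/2$. In one of the problems, every safe trajectory visits that state. This proves part 2.

With probability tending to $1$, both $b_1$ and $b_2$ occur in both samples. Both scores of [1] then vanish at these states, and their leave-one-out scores are nonnegative. These states make up a fraction of $D$ tending to $2\epsilon$, so the calibrated threshold is nonnegative with probability tending to $1$. The region then contains both states, which proves part 3. ∎

### B. Proof of Theorem V.1

Condition on the safe trajectories. Let $D^+=(x_1,\dots,x_{N+1})$ and $s_i=s(D^+_{-i};x_i)$. In case (b), give the new point an independent tag and compute every $s_i$ with the radius chosen from all of $D^+$. In both cases the $s_i$ are exchangeable. Define
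$$t^+=\min\Big\{t\in[0,\infty]:\sum_{i=1}^{N+1}\psi_t(s_i)\le R+1\Big\}.$$
This is symmetric in the scores, so $\mathbb E\,\psi_{t^+}(s_{N+1})\le(R+1)/(N+1)$.

In case (a), $s_{N+1}=s(D;x_{N+1})$. Adding a point enlarges each $S_\lambda$ by Lemma A.1, and hence enlarges its hull. So $s_i\le a_i$ for $i\le N$. Since $\psi\le1$, the value $\hat t$ is feasible in the definition of $t^+$, and $t^+\le\hat t$. Therefore
$$
\Pr[x_{N+1}\notin C(\epsilon)]=\mathbb E\,\psi_{\hat t}(s_{N+1})\le\frac{R+1}{N+1}=\epsilon.
$$

In case (b), the new point is among the $K+1$ picks from $D^+$ with probability $(K+1)/(N+1)$. Otherwise, deleting it changes neither the picks nor the radius, and the comparisons of case (a) hold. The miss probability is thus at most $(K+1+R+1)/(N+1)=\epsilon$. ∎

### C. Proof of Theorem V.2

**Groups.** Almost surely $2r\le\rho$, and $D$ splits into at most $K$ groups of diameter at most $r$. This is immediate for $r=\rho/2$. For the farthest-first radius, every error state is within $r/2$ of one of the first $K$ picks, which gives the groups. The $K+1$ picks are at mutual distance at least $r/2$, and two of them lie in one covering set. Hence $r/2\le\rho/4$.

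**Leave-one-out scores.** We show that (7) holds with $\Delta=2K/h$. Consider a group whose lowest price $\mu$ is attained by $m$ members.

If a member $i$ has $p_i>\mu$, then $S_\mu$ omits $i$ and remains a minimizer after $i$ is deleted. It contains a member of the group, so $a_i\le\mu<p_i$. Such members contribute nothing positive to $\sum_i[\psi_t(a_i)-\psi_t(p_i)]$.

If $m=1$, the remaining member contributes at most $1$. Suppose $m\ge2$ and $p_i=\mu$. For $\lambda>\mu m/(m-1)$, Lemma A.2 gives $|S_\mu\setminus S_\lambda^{-i}|<m$, so $S_\lambda^{-i}$ contains a member of the group. Thus $a_i\le\mu m/(m-1)$. These $m$ members together contribute at most
$$\frac mh\ln\frac{m}{m-1}\le\frac2h.$$
Summing over the groups proves (7).

**Comparison.** Let $\epsilon'=e^{-h}\epsilon-(4K+L)/(hN)$. If $\epsilon'<0$, there is nothing to prove. Otherwise fix a mixture $(\pi_l,C_l)$ with miss rate at most $\epsilon'$. Put $\phi=\sum_l\pi_l\Phi(C_l^\rho)$ and $S^l=\{i:x_i\in C_l\}$.

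Every trajectory in $\Gamma(S^l)$ meets $C_l^\rho$. By (5), with probability at least $1-2e^{-L}$,
$$
\sum_l\pi_l(N-|S^l|)\le e^hN\epsilon'+\frac Lh\le\epsilon N-\frac{4K}h,\qquad
\sum_l\pi_l|\Gamma(S^l)|\le e^hM\phi+\frac Lh.
$$
Since $K+2\le2K/h$, the first bound is at most $R-\Delta$. In particular $R\ge0$. Lemma A.3 gives $\hat t<\infty$ and

$$
\mathbb E_U|\Gamma(S_\Lambda)|\le e^{2h}M\phi+e^hL/h. \tag{9}
$$

**New safe trajectories.** Condition on $D$ and the tags. For a set $J$ of groups, let $V_J$ be the union of the radius-$r$ balls around all their members. There are at most $2^K$ such regions, and they do not depend on the safe sample. By (5), with probability at least $1-e^{-L}$, all of them satisfy
$$M\Phi(V_J)\le e^h\big(\#\{j:\tau_j\cap V_J\ne\emptyset\}+(K+L)/h\big).$$

Given $S$, let $J$ consist of the groups that meet $S$. Then $H(S)\subseteq V_J$. By the triangle inequality, every sampled trajectory that meets $V_J$ belongs to $\Gamma(S)$. So, for all $S$ at once,
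$$M\Phi(H(S))\le e^h\big(|\Gamma(S)|+(K+L)/h\big).$$

Combining this with (9) and $h\le1/8$ gives $\mathrm{FA}\le e^{3h}\phi+3(K+L)/(hM)$ with probability at least $1-\delta$. Let $\phi$ decrease to $\Phi^*_\rho(\epsilon')$ and use continuity of probability. ∎

### D. Proof of Theorem V.3

Put $b=h^2qM/20$ and $L_1=L+\ln|\mathcal X|$. The assumption on $M$ says that $L_1/h\le b$. For a set $Z$ of states, write $\Gamma(Z)=\bigcup_{x\in Z}\Gamma(x)$.

**Uniform estimates.** By (5), except with probability $\sum_{k\ge1}|\mathcal X|^ke^{-kL_1}\le\delta/5$, every nonempty $Z'\subseteq\mathcal X$ satisfies

$$
M\Phi(Z')\le e^h\big(|\Gamma(Z')|+b|Z'|\big). \tag{10}
$$

Except with a further probability $\delta/6$, every state satisfies $|\Gamma(x)|\le e^hM\Phi(\{x\})+b$. Since $h\le1/8$, these two estimates imply

$$
\Phi(\{x\})\ge q\ \Longrightarrow\ |\Gamma(x)|\ge qM/2\ \Longrightarrow\ \Phi(\{x\})\ge q/4. \tag{11}
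$$

We work on this event.

**Cost of the hull.** Take any $S$ for which $Z=H(S)$ is nonempty. By (11), Lemma A.4 applies with $q/4$ in place of $q$. It gives $Z'\subseteq Z$ with
$$\Phi(Z')\ge(1-h)\Phi(Z),\qquad b|Z'|\le hM\Phi(Z).$$
The definition of the hull gives $|\Gamma(Z')|\le|\Gamma(S)|+b|Z'|$. Substituting in (10),
$$(1-h)M\Phi(Z)\le e^h\big(|\Gamma(S)|+2hM\Phi(Z)\big).$$
For $h\le1/8$ we have $(1-h)e^{-h}-2h\ge1-4h\ge e^{-6h}$. Hence, for all $S$ at once,

$$
M\Phi(H(S))\le e^{6h}|\Gamma(S)|. \tag{12}
$$

**Leave-one-out scores.** Let $N_0$ be the number of error states with hitting probability below $q$. For any other error state, (11) gives $|\Gamma_i|\ge qM/2$. In particular $p_i>0$, because $\Gamma(S_0)=\emptyset$.

If $p_i\le b/2$, apply Lemma A.2 with $\lambda=p_i/(1-p_i/b)$. It gives $|\Gamma_i\setminus\Gamma(S_\lambda^{-i})|\le b$, so $a_i\le\lambda$. Therefore
$$\psi_t(a_i)-\psi_t(p_i)\le-\frac1h\ln\Big(1-\frac{p_i}b\Big)\le\frac{2p_i}{bh}.$$
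If $p_i>b/2$, the same final bound holds because it exceeds $1$. Since $\sum_ip_i\le M$, condition (7) holds with
$$\Delta=N_0+\frac{2M}{bh}=N_0+\frac{40}{h^3q}.$$

**Comparison.** Let $\epsilon'$ be the argument of $\Phi^*$ in the theorem. We may assume $\epsilon'\ge0$. Fix a mixture $(\pi_l,C_l)$ with miss rate at most $\epsilon'$ and false alarm rate $\phi$, and put $S^l=\{i:x_i\in C_l\}$.

Apply (5) three times. Except with probability $3e^{-L}=\delta/2$,
$$
\sum_l\pi_l(N-|S^l|)+N_0\le e^hN(\epsilon'+\xi)+\frac{2L}h\le\epsilon N-\frac{41}{h^3q}\le R-\frac{40}{h^3q},
$$
and $\sum_l\pi_l|\Gamma(S^l)|\le e^hM\phi+L/h$. Lemma A.3 again gives $\hat t<\infty$ and (9). Together with (12), this yields
$$\mathrm{FA}\le e^{8h}\phi+\frac{e^{7h}L}{hM}\le e^{8h}\phi+\frac{3L}{hM}.$$
The exceptional probabilities sum to less than $\delta$. Let $\phi$ decrease to $\Phi^*(\epsilon')$. ∎

### E. Proof of Theorem V.5

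We use Assouad's method. Name the states $a,o,1,\dots,K$, and note that $\Phi^*_\rho=\Phi^*$. Put $\gamma=30\eta\le1/2$. Let $\sigma\in\{\pm1\}^K$ satisfy $\sigma_{2j}=-\sigma_{2j-1}$. Consider two families of problems with one-state trajectories:

$$
\begin{aligned}
\text{(i)}\quad&F(k)=2\epsilon(1+\gamma\sigma_k)/K, & G(k)&=2\alpha/K;\\
\text{(ii)}\quad&F(k)=2\epsilon/K, & G(k)&=2\alpha(1-\gamma\sigma_k)/K.
\end{aligned}
$$

In both, $F(a)=1-2\epsilon$, $G(a)=\alpha/K$, and the remaining mass of $G$ is on $o$. Every state in the support of $F$ has hitting probability at least $\alpha/K$.

In family (i), include $a$, and include the states with $\sigma_k=1$ with probability $(1+\eta)/(1+\gamma)$. In family (ii), include $a$ and the states with $\sigma_k=1$, and include those with $\sigma_k=-1$ with probability $\eta$. Both mixtures have miss rate $(1-\eta)\epsilon$ and false alarm rate at most $\alpha(1+1/K-19\eta)$.

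Define $\mathcal L(C)=F(\mathcal X\setminus C)/\epsilon+\Phi(C)/\alpha$. Condition (4) implies

$$
\mathbb E\,\mathcal L(C)\le1+(1+\eta)\Big(1+\frac1K-19\eta\Big)+\eta\le2+\frac1K-16.5\,\eta. \tag{13}
$$

On the other hand, the state $a$ contributes at least $1/K$ to $\mathcal L(C)$ whether or not it is included. Using $\sum_k\sigma_k=0$, in both families every region satisfies
$$\mathcal L(C)\ge2+\frac1K-\frac{2\gamma}K\sum_{k=1}^K\sigma_k\mathbf 1[k\in C].$$

Fix one family. Let $v$ be the largest total variation distance between the data laws of two sign vectors that differ in one pair. For uniformly random $\sigma$ we have $\mathbb E\,\sigma_k\mathbf 1[k\in C]\le v/2$. The average of $\mathbb E\,\mathcal L(C)$ is thus at least $2+1/K-30\eta v$. By (13), $v\ge1/2$.

By Pinsker's inequality, two such data laws have Kullback–Leibler divergence at least $1/2$. In family (i) this divergence equals
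$$N\,\frac{4\epsilon\gamma}K\ln\frac{1+\gamma}{1-\gamma}\le\frac{9N\epsilon\gamma^2}K.$$
Hence $N\ge K/(18\gamma^2\epsilon)=K/(16200\,\eta^2\epsilon)$. Family (ii) gives the same bound with $M$ and $\alpha$ in place of $N$ and $\epsilon$.

For the last statement, modify family (i): with probability $\eta\alpha$, replace the safe trajectory by one that visits every state. This increases each false alarm rate by an amount between $0$ and $\eta\alpha$. The lower bound on $\mathcal L$ remains valid. The right side of (13) grows by at most $(1+\eta)\eta\le1.5\eta$, so $v\ge1/2$ still follows. The safe law does not depend on $\sigma$, so the divergence and the bound on $N$ are unchanged. ∎
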